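# Approximation Guarantees for Uncoordinated Play

Claude

*Autonomous unpublished manuscript*

***Abstract*— Approximation guarantees for Nash equilibrium, including the guarantee of about $1/2$ for fictitious play, assume that all players carry out the same computation. We ask what can be guaranteed, in games of arbitrary size, when each player computes alone from her own description of the game. Let $\alpha_k=(k-1)^{k-1}/k^k$. If each of $k\ge3$ players knows every payoff up to an error $\delta$, we show that the optimal guarantee tends to exactly $1-\alpha_{k-1}$ as $\delta\to0$. For three players this is $3/4$. It is always worse than the $1-1/k$ of coordinated fictitious play, and the lower bound allows unlimited computation. If each player instead uses her own nearly lossless abstraction, three players can guarantee nothing below the trivial value $1$. Two players can guarantee less than $1/2$ in both settings. Finally, if each player knows only her own payoffs, the optimal guarantee is exactly $1-\alpha_k$. For two players this is $3/4$, which closes the gap between $0.501$ and $3/4$ left by Goldberg and Pastink.**

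## I. Introduction

An algorithm for approximate Nash equilibrium takes one description of a game and returns one strategy for every player. Much is known about such algorithms. With two players, a few best responses give a $1/2$-equilibrium [8]. A guarantee arbitrarily close to $1/3$ is possible in polynomial time [9], and this has recently been improved [15]. With $k$ players, small supports give $1-1/k$ [1], [14], and for large $k$ one can obtain $1-\sigma/k$ with a constant $\sigma>1$ [20]. Hardness of approximation can also be amplified toward $1$ by adding players [10].

Agents who compete rarely share a computation. Each one builds a model of the game, runs an algorithm on it, and keeps her own part of the output. The parts need not fit together. In this paper, we determine how much this costs.

### A. Approximate equilibrium without coordination

Nash [17] already singled out the games whose equilibria are interchangeable. The failure of interchangeability is a standard objection to computing equilibria of multiplayer poker [3].

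Conitzer [5] raised the issue for approximation algorithms. He showed that $r$ rounds of fictitious play [2] give an $(r+1)/(2r)$-equilibrium of any two-player game, regardless of its size. This assumes that the players start from the same actions, break ties in the same way, and stop at the same round. He then dropped the last assumption. If the opponent may stop at any round up to $R$, the best guarantee from fictitious play deteriorates to $1-1/\Theta(\log R)$. This leaves open whether the need for coordination belongs to particular algorithms or to the problem itself.

To pose that question for all algorithms, we must let the players' inputs differ. Otherwise they can agree in advance on, say, the lexicographically first equilibrium. We consider three kinds of input.

- *Noisy views.* Every player knows all payoffs, with an error of at most $\delta$ in each entry.
- *Abstractions.* In addition, each player's model may merge and rename actions, as long as no payoff changes by more than $\delta$.
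- *Private payoffs.* Every player knows her own payoffs exactly, and nothing about the others' payoffs.

The third setting is the no-communication model of Goldberg and Pastink [13]. They showed that its optimal two-player guarantee lies between $0.501$ and $3/4$, and we know of no later improvement.

The first two settings are related to work on almost common knowledge [19], global games [4], and coordination without a common language [6]. That work studies the equilibria of a larger game that includes the players' uncertainty. Following [5], [13], we instead measure how far the strategies actually chosen are from an equilibrium of the true game.

### B. The optimal guarantees

Let
$$\alpha_k=\max_{0\le p\le1}p(1-p)^{k-1}=\frac{(k-1)^{k-1}}{k^k}.$$
The following table summarizes our results. The rows for noisy views and abstractions are limits as $\delta\to0$.

| | $k=2$ | $k=3$ | $k=4$ | any $k\ge3$ |
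|---|---|---|---|---|
| Coordinated fictitious play (benchmark) | $1/2$ | $2/3$ | $3/4$ | $1-1/k$ |
| Optimum with noisy views | $<0.485$ | $3/4$ | $23/27$ | $1-\alpha_{k-1}$ |
| Optimum with abstractions | $<0.485$ | $1$ | $1$ | $1$ |
| Optimum with private payoffs | $3/4$ | $23/27$ | $229/256$ | $1-\alpha_k$ |

All optima are exact except for the two entries shown as inequalities, whose values we do not determine. The lower bounds use no complexity assumption.

### C. The importance of these guarantees

1) They separate two players from three. Two uncoordinated players can beat the guarantee of coordinated fictitious play. Three or more cannot match it by any method, because $\alpha_{k-1}\le 1/(2k-2)<1/k$ for $k\ge3$.

2) They measure the value of knowing the opponents. For $k\ge3$, knowing everyone's payoffs to arbitrarily high fixed precision improves the guarantee exactly as much as removing one player from the game. For large $k$, both optima are $1-(1+o(1))/(ek)$.

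3) They limit what can be proved about abstraction. Three players may each solve a nearly lossless abstraction exactly and still produce a profile with regret close to $1$. This can happen even in constant-sum games.

4) They say how closely the players' models must agree. For fixed $k\ge3$ and $n$ actions, $\Theta(\log\log n)$ bits of precision per payoff are necessary and sufficient to come within a small constant of $1-1/k$.

## II. Definitions

A game has players $1,\dots,k$, finite action sets $A_1,\dots,A_k$, and utility functions $u_i:\prod_jA_j\to[0,1]$, extended to mixed strategies by expectation. The *regret* of player $i$ at a mixed profile $x$ is
$$\mathrm{reg}_i(x)=\max_{w\in A_i}u_i(w,x_{-i})-u_i(x).$$
If this is at most $\epsilon$, then $x_i$ is an *$\epsilon$-best response*. If that holds for every $i$, then $x$ is an *$\epsilon$-equilibrium*.

Each player receives a *view* of the true game, of one of the following kinds.

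- A *$\delta$-noisy view* is a game with the same labeled action sets and with utilities $u'_j$ satisfying $|u'_j(a)-u_j(a)|\le\delta$ for all $j$ and $a$.
- A *$\delta$-abstraction* is a game with action sets $A'_j$ and utilities $u'_j$ for which there are surjections $\phi_j:A_j\to A'_j$ such that
$$|u'_j(\phi_1(a_1),\dots,\phi_k(a_k))-u_j(a)|\le\delta$$
for all $j$ and $a$. The player sees only the abstract game. Each of her abstract actions is carried out by some fixed lottery over its preimage.
- A *private view* of player $i$ consists of the labeled action sets and the function $u_i$.

A *rule* is a tuple $f=(f_1,\dots,f_k)$, where $f_i$ maps player $i$'s view to a mixed strategy. The players agree on the rule in advance. It may depend on $\delta$ and need not be continuous or computable. A rule *guarantees $\epsilon$* if, for every true game and all admissible views, the resulting profile is an $\epsilon$-equilibrium of the true game. As in [5], a guarantee must hold for games of all sizes unless we say otherwise. The *optimal guarantee* is the infimum over all rules.

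The maps $\phi_j$ extend to affine surjections between the sets of mixed strategies. Hence maxima, minima and minimax values of a utility function differ by at most $\delta$ between the true game and an abstraction. Every noisy view is an abstraction.

When actions are labeled, we write $o_j$ for the first action of player $j$ and call it her *default*.

The following lemma isolates the accounting used in [1], [5], [8].

*Lemma 1:* If the profiles $x,x'$ satisfy $x_j\ge\theta_jx'_j$ coordinatewise for all $j$, where $\theta_j\ge0$, then
$$1-\mathrm{reg}_i(x)\ge\Big(\prod_j\theta_j\Big)\big(1-\mathrm{reg}_i(x')\big).$$

*Proof:* We have
$$1-\mathrm{reg}_i(x)=\min_w\mathbb E_{a\sim x}\big[1-u_i(w,a_{-i})+u_i(a)\big].$$
The expression in brackets is nonnegative. Every $a$ is at least $\prod_j\theta_j$ times as likely under $x$ as under $x'$. ∎

## III. Running fictitious play when the views nearly coincide

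We first record the benchmark, which is a direct extension of Theorem 1 of [5]. Let $s_i^t$ be the possibly mixed strategy of player $i$ in round $t$, and let $\sigma_i^t$ be the average of $s_i^1,\dots,s_i^t$.

*Proposition 1:* Let $0\le\gamma\le1$. If every $s_i^{t+1}$, for $t\ge1$, is a $\gamma$-best response to $\sigma^t_{-i}$, then $\sigma^r$ is a $(1-1/k+1/r+\gamma)$-equilibrium.

*Proof:* Regret is affine in the player's own strategy, and $\sigma^r_j\ge(t/r)\sigma^t_j$. Applying Lemma 1 to each profile $(s_i^{t+1},\sigma^r_{-i})$ gives
$$1-\mathrm{reg}_i(\sigma^r)\ge\frac{1-\gamma}{r}\sum_{t=1}^{r-1}(t/r)^{k-1}\ge(1-\gamma)\frac{(1-1/r)^k}{k}\ge\frac1k-\frac1r-\gamma.\qquad∎$$

This guarantee survives noise that shrinks with the size of the game. We use the logit version of fictitious play [12].

*Proposition 2:* Fix $k$ and $0<\gamma\le1/2$. In games with at most $n$ actions per player, some rule guarantees $1-1/k+3\gamma$ from $\delta$-noisy views with $\delta=1/\mathrm{polylog}(n)$.

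*Proof:* Assume $n\ge2$, and let $r=\lceil1/\gamma\rceil$ and $\tau=\gamma/\ln n$. A logit response gives each action probability proportional to $\exp(\text{payoff}/\tau)$. It is a $\gamma$-best response, because it maximizes expected payoff plus $\tau$ times entropy. Each player simulates $r$ rounds of logit responses in her view, starting from the defaults, and plays her own average.

Compare her simulation with the one in the true game. Let $D_t$ be the largest total variation distance between corresponding strategies in the first $t$ rounds, so $D_1=0$. The payoffs used in round $t+1$ differ by at most $\delta+kD_t$. Corresponding logit probabilities therefore have ratio at least $\exp(-2(\delta+kD_t)/\tau)$, and
$$D_{t+1}\le(2/\tau)(\delta+kD_t).$$
By induction, $D_r\le\delta(4k/\tau)^r$. Changing every player's strategy by this amount changes regrets by at most $2k\delta(4k/\tau)^r$. By Proposition 1, it suffices to take $\delta=\frac{\gamma}{2k}\left(\frac{\tau}{4k}\right)^r$. ∎

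From now on, $\delta$ does not depend on the size of the game.

## IV. Computing approximate equilibria with two uncoordinated players

Let $\{i,j\}=\{1,2\}$, and let
$$V_i=\max_{x_i}\min_{x_j}u_i(x)=\min_{x_j}\max_{x_i}u_i(x).$$
A strategy of player $i$ is *$\eta$-safe* if it earns her at least $V_i-\eta$ against every action. It is *$\eta$-punishing* if no action of her opponent earns him more than $V_j+\eta$ against it.

Such strategies are the ingredients of the communication protocols in [7], [13]. Those protocols choose among cases, so the players must agree on the case. A fixed mixture avoids this.

*Theorem 1:* Suppose each player finds a $\xi$-safe strategy and a $\xi$-punishing strategy in her own $\delta$-abstraction, and plays each with probability $1/2$. Let $\eta=\xi+2\delta$. The result is a $(1/2+\eta)$-equilibrium. If the values of $u_1+u_2$ lie in an interval of length $\kappa$, it is also a $(\kappa+2\eta)$-equilibrium.

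*Proof:* Denote player $i$'s safe strategy by $s_i$ and her punishing strategy by $\pi_i$. Payoffs and values each change by at most $\delta$, so these strategies are $\eta$-safe and $\eta$-punishing in the true game. Against $(s_2+\pi_2)/2$, every action of player 1 earns at most $(1+V_1+\eta)/2$. Her own mixture earns at least $(V_1-\eta)/2$. The difference is $1/2+\eta$.

Now suppose $C\le u_1+u_2\le C+\kappa$. The minimax theorem gives $C\le V_1+V_2\le C+\kappa$. Against $s_2$, player 1 earns at most
$$C+\kappa-V_2+\eta\le V_1+\kappa+\eta.$$
With $\pi_1$, she earns at least
$$C-V_2-\eta\ge V_1-\kappa-\eta.$$
Thus her best response earns at most $V_1+\eta+\kappa/2$, and her mixture earns at least $V_1-\eta-\kappa/2$. The argument for player 2 is symmetric. ∎

Each player can find her two strategies by running fictitious play on the zero-sum games defined by $u'_1$ and $u'_2$. By Robinson's theorem [18], the error $\xi$ tends to $0$ whatever the initial actions and tie-breaking. So the players need not agree on these, or on the number of rounds, provided that both run long enough for the game at hand. The rule also treats the players symmetrically and is nearly exact in nearly constant-sum games, two further properties asked for in [5].

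Uncoordinated players can also use best responses. At first sight this is impossible, since the responder does not know which of many nearly optimal strategies the other player has chosen. The remedy is for the other player to break her near-ties *against* the responder. The two choices then form an approximate saddle point, and saddle points are interchangeable.

*Lemma 2:* Let $X,Y$ be polytopes, let $\Phi:X\to\mathbb R$ be continuous and convex, let $U:X\times Y\to\mathbb R$ be affine in each argument, and let $\lambda>0$. Write $M(x)=\max_yU(x,y)$. Suppose that

- $\hat x$ minimizes $\Phi(x)+\lambda M(x)$ up to an error $\xi$, and
- $\hat y$ maximizes $\min_x[\Phi(x)+\lambda U(x,y)]$ up to an error $\xi'$.

Then $M(\hat x)-U(\hat x,\hat y)\le(\xi+\xi')/\lambda$.

*Proof:* By the minimax theorem for convex-concave functions, the two problems have the same value $\mu$. Hence $\Phi(\hat x)+\lambda M(\hat x)\le\mu+\xi$ and $\Phi(\hat x)+\lambda U(\hat x,\hat y)\ge\mu-\xi'$. Subtracting gives the claim. ∎

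*Theorem 2:* Two players with $\delta$-abstractions can guarantee $109/225+O(\sqrt\delta)$.

*Proof:* For a pair $z=(s,\pi)$ of strategies of player $i$, let $\bar z=(4s+5\pi)/9$ and
$$\Phi_i(z)=\Big[V_i-\min_{a_j}u_i(s,a_j)\Big]+\Big[\max_{a_j}u_j(\pi,a_j)-V_j\Big].$$
This function is convex, both brackets are nonnegative, and its minimum is $0$. Let $\lambda=\sqrt\delta$. Working in her own view, player $i$ chooses

- $z_i$ to minimize $\Phi_i(z_i)+\lambda\max_{a_j}u_j(\bar z_i,a_j)$, and
- a mixed strategy $w_i$ to maximize $\min_{z_j}[\Phi_j(z_j)+\lambda u_i(w_i,\bar z_j)]$.

She plays $\frac45\bar z_i+\frac15w_i$.

Both choices are optimal up to $O(\delta)$ in the true game. Hence $\Phi_i(z_i)\le\lambda+O(\delta)$, so $s_i$ is $O(\sqrt\delta)$-safe and $\pi_i$ is $O(\sqrt\delta)$-punishing. By Lemma 2, $w_i$ is an $O(\sqrt\delta)$-best response to $\bar z_j$.

We suppress the $O(\sqrt\delta)$ terms. Let $B=\max_wu_1(w,\bar z_2)$, so that $B\le\frac49+\frac59V_1$. Player 1's best response earns at most $\frac45B+\frac15$. Her strategy earns at least $\frac{16}{45}V_1+\frac4{25}B$. Her regret is therefore at most
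$$\frac{16}{25}B+\frac15-\frac{16}{45}V_1\le\frac{64}{225}+\frac15=\frac{109}{225}.$$
The same holds for player 2. ∎

## V. Choosing strategies when three or more players have noisy views

Throughout this section, $k\ge3$. We first give a rule and then show that it is optimal.

In the rule, player 1 responds to the defaults. Every other player occasionally responds to player 1 and the remaining defaults. Player 1 breaks her near-ties against player 2, her remaining near-ties against player 3, and so on. This lets all of them respond to her without knowing her choice.

*Lemma 3:* With $\delta$-noisy views, some rule guarantees $1-\alpha_{k-1}+4\delta^{1/k}$.

*Proof:* Let $\lambda=\delta^{1/k}$. We may assume $\lambda\le1/2$, since otherwise the claim is trivial. For a mixed strategy $x$ of player 1, let $M_1(x)$ be her regret when all others play their defaults. For $i\ge2$, let $U_i(x,y)$ be the utility of player $i$ when player 1 plays $x$, player $i$ plays $y$, and the rest play their defaults. Let $M_i(x)=\max_yU_i(x,y)$. Define the convex functions
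$$F_i(x)=\sum_{j=1}^i\lambda^{j-1}M_j(x),\qquad 1\le i\le k.$$

Each player does the following in her own view.

- Player 1 plays a minimizer $\hat x$ of $F_k$.
- Player $i\ge2$ finds a maximizer $\hat y_i$ of $\min_x[F_{i-1}(x)+\lambda^{i-1}U_i(x,y)]$. She plays $\hat y_i$ with probability $p=1/(k-1)$, and $o_i$ otherwise.

Noise changes $M_1$ by at most $2\delta$, and every other $M_j$ and $U_j$ by at most $\delta$. So each objective changes by at most $3\delta$, and each choice is optimal up to $6\delta$ in the true game. From here on, all quantities refer to the true game.

Since $0\le F_k-F_i\le2\lambda^i$, the strategy $\hat x$ minimizes $F_i$ up to an error $2\lambda^i+6\delta$, for every $i$. Taking $i=1$ gives $M_1(\hat x)\le2\lambda+6\delta\le14\lambda$. For $i\ge2$, Lemma 2 with $\Phi=F_{i-1}$ and weight $\lambda^{i-1}$ gives
$$M_i(\hat x)-U_i(\hat x,\hat y_i)\le\frac{2\lambda^i+12\delta}{\lambda^{i-1}}\le14\lambda.$$

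We now apply Lemma 1. For player $i\ge2$, we use the profile in which she plays $\hat y_i$, player 1 plays $\hat x$, and the rest play their defaults. Its weight is $p(1-p)^{k-2}=\alpha_{k-1}$. For player 1, we use the profile in which all others play their defaults. Its weight is $(1-p)^{k-1}\ge\alpha_{k-1}$, because $p\le1/2$.

Every regret is thus at most $1-\alpha_{k-1}(1-14\lambda)$. The claim follows from $\alpha_{k-1}\le1/4$. ∎

For the lower bound, we hide a vertex in a graph that looks the same in every direction, and show each player a different neighbor of it. The use of large girth to obstruct local agreement is familiar from distributed computing [16] and coarse geometry [21].

Let $L=\lceil k/\delta\rceil$ and $q\ge k$. By a theorem of Erdős and Sachs [11], there is a connected $q$-regular graph with $q^{O(L)}$ vertices and no cycle of length at most $8L$. Let $d$ be its distance function. We use the following consequence of the girth:

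> (T) A path with at most $4L$ edges is the unique shortest path between its endpoints.

When $1\le d(g,v)\le4L$, let $\mathrm{next}(g,v)$ be the neighbor of $g$ on the shortest path to $v$.

For every vertex $c$, we define a game $G_c$. The action sets do not depend on $c$. An action of player $i$ consists of

- a vertex $v_i$, her *position*;
- a vertex $g_i$, her *lookout*; and
- distinct neighbors $h_{ij}$ of $g_i$, one for each $j\ne i$.

Player $i$ *locates* player $j$ if $1\le d(g_i,v_j)\le2L$ and $\mathrm{next}(g_i,v_j)=h_{ij}$. That is, she has correctly named the direction from her lookout to his position. Writing $[t]=\min\{1,\max\{0,t\}\}$, her utility in $G_c$ is
$$u_i=\Big[1-\frac{d(c,v_i)}L\Big]\ \prod_{\substack{j\ne i\\ i\text{ does not locate }j}}\Big[\frac{d(c,v_j)}L-1\Big].$$
Call player $j$ *near* if $d(c,v_j)\le L$. To get positive utility, a player must be near and must locate every other near player.

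Moving $c$ to a neighbor changes each factor by at most $1/L$. So if $c'$ is adjacent to $c$, then $G_{c'}$ is a $\delta$-noisy view of $G_c$.

Fix a rule $f$ and consider the following experiment. Draw $c$ uniformly, and draw $c_1,\dots,c_k$ independently and uniformly from the neighbors of $c$. The true game is $G_c$, and player $j$ has the view $G_{c_j}$. The players draw their actions $a_j$ independently from $f_j(G_{c_j})$.

Let $E$ be the event that both of the following hold.

- The vertices $c_1,\dots,c_k$ are distinct.
- For every $j$ and every $v\in\{v_j,g_j\}$ with $d(c,v)\le3L$, we have $v\ne c$ and $\mathrm{next}(c,v)=c_j$.

Informally, each player stays on her own side of $c$.

*Lemma 4:* The event $E$ fails with probability at most $k^2/q$.

*Proof:* The graph is regular, so conditional on $(c_j,a_j)$, the vertex $c$ is uniform among the $q$ neighbors of $c_j$. Suppose that $v\in\{v_j,g_j\}$ violates the second condition. Prepending $c_j$ to the shortest path from $c$ to $v$ then gives a path with at most $3L+1$ edges. By (T), $c=\mathrm{next}(c_j,v)$. This has conditional probability at most $1/q$.

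A union bound gives a total failure probability of at most $\big(\binom k2+2k\big)/q\le k^2/q$. ∎

*Lemma 5:* Every player $i$ has an action $w_i$, depending only on $c,c_1,\dots,c_k$, such that $u_i(w_i,a_{-i})=1$ on $E$.

*Proof:* If the $c_j$ are distinct, let $w_i$ have position $c$, lookout $c$, and $h_{ij}=c_j$. Otherwise choose it arbitrarily. On $E$, this action locates every $j\ne i$ with $d(c,v_j)\le2L$. Every other opponent contributes a factor of $1$. ∎

The action chosen by the rule does much worse. Seen from player $i$'s side of $c$, all the other near players lie in the same direction, and she can assign that direction to only one of them.

*Lemma 6:* For every $i$ there is an index $J_i\ne i$, depending only on $c$ and $a_i$, with the following property. On $E$, if $u_i(a)>0$, then $i$ is near and no player outside $\{i,J_i\}$ is near.

*Proof:* If $1\le d(g_i,c)\le3L$ and $\mathrm{next}(g_i,c)=h_{ij}$ for some $j$, let $J_i=j$. There is at most one such $j$, since the $h_{ij}$ are distinct. Otherwise let $J_i$ be the smallest index different from $i$.

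Suppose that $E$ holds and $u_i(a)>0$, so that $i$ is near. Let $j\ne i$ be near. Then $i$ locates $j$, and so $d(c,g_i)\le L+2L=3L$. By $E$, the shortest paths from $c$ to $g_i$ and to $v_j$ begin with the distinct vertices $c_i$ and $c_j$. By (T), they share only $c$.

Together they form a path from $g_i$ through $c$ to $v_j$ with at most $4L$ edges. By (T) again,
$$h_{ij}=\mathrm{next}(g_i,v_j)=\mathrm{next}(g_i,c).$$
Hence $j=J_i$. ∎

*Lemma 7:* For every rule, the largest regret in the experiment has expectation at least $1-\alpha_{k-1}-2k^2/q$.

*Proof:* Condition on $c$. The pairs $(c_j,a_j)$ are then independent. Let $p_j$ be the probability that $j$ is near, let $i$ be a player with the smallest $p_i$, and let $e_c$ be the probability that $E$ fails.

Given $a_i$, the index $J_i$ is fixed. The $k-2$ players outside $\{i,J_i\}$ are near independently, each with probability at least $p_i$. By Lemma 6,
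$$\mathbb E[u_i(a)\mid c]\le p_i(1-p_i)^{k-2}+e_c\le\alpha_{k-1}+e_c.$$
By Lemma 5, $\mathbb E[u_i(w_i,a_{-i})\mid c]\ge1-e_c$.

Once the views are fixed, $w_i$ is a fixed action, so it is a legitimate deviation. The expected regret of player $i$, given $c$, is therefore at least $1-\alpha_{k-1}-2e_c$. Averaging over $c$ and using Lemma 4 completes the proof. ∎

Since $q$ can be arbitrarily large, Lemmas 3 and 7 give our main result.

*Theorem 3:* For every $k\ge3$ and every $\delta>0$, the optimal guarantee with $\delta$-noisy views lies between $1-\alpha_{k-1}$ and $1-\alpha_{k-1}+4\delta^{1/k}$. As $\delta\to0$, it tends to
$$1-\frac{(k-2)^{k-2}}{(k-1)^{k-1}}.$$

The distribution of games and views in the experiment does not depend on the rule. So the lower bound also applies to the expected regret of a rule selected by a public random seed, where regret is measured given the seed.

For fixed $k$ and $q$, the games $G_c$ have $\exp(O(1/\delta))$ actions. Thus in games with $n$ actions, noise of order $1/\log n$ already keeps every rule bounded away from $1-1/k$. Together with Proposition 2, this gives the $\Theta(\log\log n)$ bound on precision stated in the introduction.

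## VI. Choosing strategies when three or more players use different abstractions

Lemma 3 relies on common defaults. Renaming the actions does not destroy these, since the same proof works with uniform distributions in place of the $o_j$. Merging actions does destroy them. Two players can manage without defaults, by Theorems 1 and 2. We now show that three cannot.

Consider the infinite $q$-regular tree with $q\ge3$, and fix $L\ge2$. For a vertex $z$ and an integer $R\ge L$, define the three-player game $H(z,R)$ as follows.

- Players 2 and 3 choose vertices $a$ and $b$ at distance exactly $R$ from $z$.
- Player 1 chooses a vertex $w$ at distance at most $R$ from $z$.
- Player 1 receives $\max\{0,1-d(z,w)/L\}$ if $w$ lies on the path from $a$ to $b$, and $0$ otherwise.

For the other utilities, we may take either $u_2=u_3=u_1$ or $u_2=u_3=(1-u_1)/2$.

*Lemma 8:* If $z$ is adjacent to $c$, then $H(z,L)$ is a $(1/L)$-abstraction of $H(c,L+1)$.

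*Proof:* For all three players, let $\phi$ send a vertex to the closest vertex in the ball of radius $L$ around $z$. This ball lies inside the ball of radius $L+1$ around $c$, so $\phi$ is onto for player 1.

The actions of players 2 and 3 in $H(c,L+1)$ are at distance $L$ or $L+2$ from $z$, so their images are at distance exactly $L$. Conversely, a vertex at distance $L$ from $z$ is at distance $L+1$ or $L-1$ from $c$. In the first case it is its own preimage. In the second case we obtain a preimage by moving two steps farther from $z$.

We now compare player 1's payoffs, which determine the others. If $d(z,w)\ge L$, the abstract payoff is $0$ and the true payoff is at most $1/L$.

If $d(z,w)<L$, then $\phi(w)=w$, and the paths from $a$ to $\phi(a)$ and from $b$ to $\phi(b)$ avoid $w$. So $w$ separates $a$ from $b$ if and only if it separates $\phi(a)$ from $\phi(b)$. Since $|d(z,w)-d(c,w)|=1$, the payoffs differ by at most $1/L$. ∎

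*Theorem 4:* For every $k\ge3$ and every $\delta>0$, no rule guarantees any $\epsilon<1$ with $\delta$-abstractions. This remains true for constant-sum games, and for games in which all players have the same utility function.

*Proof:* It suffices to treat $k=3$, since further players can be given a single action. Take $L\ge\max\{2,1/\delta\}$, let the true game be $H(c,L+1)$, and let $c_1,c_2,c_3$ be distinct neighbors of $c$.

All the games $H(z,L)$ are copies of a single game $H$. Give every player the view $H$. For player $i$, identify $H$ with $H(c_i,L)$ by a uniformly random isomorphism of the rooted balls. By Lemma 8, every outcome of this choice is a $\delta$-abstraction.

Deleting $c$ splits the tree into $q$ components. Let $T_i$ be the one containing $c_i$. The rule gives player $i$ a distribution over her actions in $H$ that does not depend on the isomorphism. Each of these actions is sent into $T_i$ with probability at least $1-1/q$. An action of $H(c_i,L)$ that lies in $T_i$ has only itself as a preimage, so the way abstract actions are carried out does not matter.

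Thus, with probability at least $1-3/q$, every player $i$ plays a vertex of $T_i$. The path from $a$ to $b$ then passes through $c$ and avoids $T_1$. Player 1 receives $0$, whereas the action $c$ would give her $1$.

Her expected regret is therefore at least $1-6/q$, and some choice of isomorphisms attains this bound. Since $q$ is arbitrary, the theorem follows. ∎

In this example, all three players have the same abstract game in front of them. They may even select the same exact equilibrium of it.

## VII. Choosing strategies when each player knows only her own payoffs

Goldberg and Pastink [13] let each of two players mix equally between her default and a best response to the opponent's default. We show that this rule is optimal, as is its $k$-player version.

A general rule need not have a default. The proof therefore measures how much probability a player can move onto many disjoint sets of actions as her payoffs vary. She needs this amount to be large in order to follow her own payoffs. Her opponents need it to be small in order to predict her.

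*Theorem 5:* For every $k\ge2$, the optimal guarantee with private views is $1-\alpha_k$. More precisely, some rule guarantees $1-\alpha_k$, and in games with $n\ge8$ actions per player, no rule guarantees less than
$$1-\alpha_k-\frac{k+1}{\lfloor n^{1/3}\rfloor}.$$

*Proof:* Let each player play a best response to the others' defaults with probability $1/k$, and her own default otherwise. By Lemma 1, every regret is at most $1-(1/k)(1-1/k)^{k-1}=1-\alpha_k$.

For the lower bound, fix a rule $f$ and action sets of size $n$. Let $m=\lfloor n^{1/3}\rfloor$ and $N=m^2$. For each player $j$, let $p_j$ be the supremum of
$$\min_{1\le t\le N}y_t(Z_t)$$
over all pairwise disjoint sets $Z_1,\dots,Z_N\subseteq A_j$ and all strategies $y_1,\dots,y_N$ in the range of $f_j$. Let $i$ be a player with the smallest $p_i$, and write $p=p_i$.

Fix $\xi>0$. For each $j\ne i$, choose disjoint sets $Z_{j,1},\dots,Z_{j,N}$ and strategies $y_{j,1},\dots,y_{j,N}$ in the range of $f_j$ such that $y_{j,t}(Z_{j,t})\ge p-\xi$ for all $t$.

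For a set $T\subseteq\{1,\dots,N\}$ of size $m$ and for $t\in T$, let
$$e_t=\sum_{j\ne i}\ \sum_{s\in T\setminus\{t\}}y_{j,t}(Z_{j,s}).$$
By disjointness, $\sum_{s=1}^Ny_{j,t}(Z_{j,s})\le1$. So if $T$ is uniformly random and $t$ is uniform in $T$, then
$$\mathbb E[e_t]\le(k-1)\frac{m-1}{N-1}\le\frac km.$$
Fix a set $T$ on which the average of $e_t$ is at most $k/m$.

Since $n\ge mN$, we can choose $N$ disjoint subsets of $A_i$, each of size $m$. Write each such subset as $W=\{w_t:t\in T\}$, and define a utility function $u^W$ for player $i$ as follows.

- Actions outside $W$ always earn $0$.
- The action $w_t$ earns $0$ if some opponent $j$ plays in a set $Z_{j,s}$ with $s\in T\setminus\{t\}$. It earns $1$ otherwise.

By the definition of $p_i$, for at least one of these $N$ sets $W$, the strategy $x=f_i(u^W)$ satisfies $x(W)\le p$. Give player $i$ this utility function. Draw $t$ uniformly from $T$, and give each $j\ne i$ a utility function that makes him play $y_{j,t}$. Player $i$'s view does not depend on $t$, so she plays $x$.

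The action $w_t$ earns at least $1-e_t$. Any other action $w_s$ earns $0$ whenever some opponent $j$ plays in $Z_{j,t}$, so its expected utility is at most $(1-p+\xi)^{k-1}$. The regret of player $i$ is therefore at least
$$1-e_t-x(w_t)-p(1-p+\xi)^{k-1}.$$
Averaged over $t\in T$, this is at least $1-(k+1)/m-p(1-p+\xi)^{k-1}$. Letting $\xi\to0$ and using $p(1-p)^{k-1}\le\alpha_k$ completes the proof. ∎

## VIII. Conclusions

We studied the guarantees available to players who compute their strategies separately, in games of arbitrary size. For $k\ge3$ players with noisy views, the optimal guarantee tends to $1-\alpha_{k-1}$ as the noise vanishes. With separate abstractions, it is $1$. With private payoffs, it is $1-\alpha_k$ for every $k\ge2$, so the two-player rule of Goldberg and Pastink cannot be improved.

Whether the coordination assumed in the analysis of fictitious play is necessary thus depends on the number of players. Two players with nearly accurate models can do without it and still obtain a better guarantee. For three or more, no rule recovers the guarantee at any fixed precision.

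We have not determined the optimal two-player guarantee with noisy views or with abstractions. Theorem 2 shows that both are below $1/2$ for small $\delta$, and we do not know whether they are equal. It would also be useful to identify classes of multiplayer games in which separate abstractions do carry a guarantee.
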